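\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\regret}{\mathrm{Regret}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{A Short Regret Proof for Feel-Good Thompson Sampling\\ in Contextual Dueling Bandits}
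\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhao and Gu (2024) proved that FGTS.CDB, a Feel-Good Thompson sampling algorithm for linear contextual dueling bandits, has expected regret $\tilde\cO(d\sqrt T)$ in dimension $d$ over $T$ rounds. Their proof reduces the regret to an online estimation error and then bounds that error. We give a short, self-contained proof with no estimation step. It rests on one inequality: in conditional mean, the factor by which the algorithm reweights a parameter is at most the factor that Hedge would use if it saw the true regret, plus a small multiple of a leverage score. The usual analysis of Hedge then gives the theorem, for the same algorithm, assumptions and hyperparameters, with a slightly smaller constant.
\end{abstract}

\section{Introduction}

Learning from human feedback often relies on comparisons between two responses. The linear contextual dueling bandit \citep{saha2021optimal,bengs2022stochastic} is a basic online model of this task. The learner repeatedly picks two arms from a changing, possibly infinite set and sees only a noisy indication of which is better.

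\citet{li2024feel} brought posterior sampling to this model. Their algorithm, FGTS.CDB, adapts the Feel-Good Thompson sampling (FGTS) of \citet{zhang2022feel} and attains the nearly optimal expected regret $\tilde\cO(d\sqrt T)$. The analysis follows Zhang's two stages. First, a decoupling inequality bounds the regret by a squared prediction error minus a Feel-Good term. Second, the posterior average of this difference is bounded through a log-partition function. Most of the work is in the second stage, where the two terms share one exponential and have to be separated and extracted from it. Neither term appears in the final bound, which suggests a question:
\begin{center}
\textit{Can the regret be read directly from the posterior update?}
\end{center}

We show that it can. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We compare the update of FGTS.CDB, one parameter at a time, with the update of Hedge on the true regret (Lemma~\ref{lem:hedge}). The likelihood ratio cancels all of the Feel-Good factor except the regret. This removes the central estimation lemma of the earlier proof (see Table~\ref{tab:compare}).
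\item We deduce the main theorem of \citet{li2024feel}, including its explicit dependence on the norm bound and the prior (Theorem~\ref{thm:main}). The true parameter may lie anywhere in the closed parameter ball. The proof invokes no result from the bandit literature.
\end{itemize}

\noindent\textbf{Notation.}
Vectors and matrices are boldface. For a positive semidefinite $\bSigma$, we write $\bSigma^\dagger$ for its pseudoinverse and $\|\ub\|_{\bSigma}^2=\ub^\top\bSigma\ub$. Lebesgue measure is denoted by $\vol$. As in \citet{li2024feel}, $\tilde\cO(\cdot)$ omits logarithmic factors and treats the problem parameters $B$ and $L$ below as constants.

\begin{table}[ht]
\centering\small
\caption{What each proof needs beyond a logistic likelihood computation and a telescoping sum.}\label{tab:compare}
\begin{tabular}{p{0.19\textwidth}p{0.43\textwidth}p{0.28\textwidth}}
\toprule
Step & \citet{li2024feel} & This work\\
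\midrule
Using linearity & Decoupling lemma for posterior averages & One completed square at a fixed parameter\\[3pt]
Bounding the estimation error & Cauchy--Schwarz split of the log-partition increment; Hoeffding's lemma for one part; expansion and absorption of a fourth moment for the other & Not needed: the exponents cancel by $1-x\le e^{-x}$, leaving the Hedge update\\[3pt]
Bounding the final potential & Split of the loss into mean and noise; Taylor expansion; prior mass estimate & A log-Lipschitz density is bounded\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Analyses of FGTS.}
The two-stage argument is due to \citet{zhang2022feel} and is reviewed by \citet[Section~6.1]{li2025variance}. \citet{foster2023model} isolate its second stage under the name optimistic estimation. \citet{agarwal2022model} and \citet{neu2024optimistic} work with tempered likelihoods and measure the error in Hellinger distance. The most recent analysis we know of, by \citet{li2026high}, gives high-probability bounds under numerical rewards and keeps both stages for the cumulative Feel-Good term considered here. We know of no later proof for FGTS.CDB itself.

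A different algorithm applies the Feel-Good term only in the current round \citep{dann2021provably,li2025variance}. For that variant, \citet{li2026high} also exploit a cancellation: the Feel-Good factor in the posterior density disappears inside an exponential moment. Their argument needs a sequential decoupling inequality, proved by elliptical potentials, and does not concern the posterior of FGTS.CDB.

\noindent\textbf{Borrowed ideas.}
The identity \eqref{eq:identity} below, and the use of conditional independence of the two arms, come from \citet{li2024feel}, building on \citet{zhang2022feel}. The square that we complete is the one behind the linear decoupling lemma \citep{zhang2022feel}; see \citet{li2026high} for the pseudoinverse form. Averaging leverage scores to obtain $d$ is familiar from exponential weights for linear bandits \citep{dani2007price}. Controlling a tempered likelihood ratio by the Hellinger affinity is classical \citep[see][]{zhang2006entropy}. The telescoping argument is that of Hedge \citep{freund1997decision}. Shrinking the domain toward the comparator is the device of \citet{blum1999universal}, also used by \citet{li2026high}. What we believe to be new is Lemma~\ref{lem:hedge}, which uses the square inside the update, before any average over parameters is taken.

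\section{Problem Setting}

\noindent\textbf{Linear contextual dueling bandits.}
In round $t=1,\dots,T$, the environment reveals a context $x_t$ and an action set $\cA_t$, both of which may depend on the past. The learner chooses $a_t^1,a_t^2\in\cA_t$ and observes $y_t\in\{\pm1\}$, where $y_t=1$ means that the first arm won. Let $\Theta=\{\btheta\in\RR^d:\|\btheta\|_2\le B\}$ with $B>0$.

\begin{assumption}[Linear reward]\label{ass:linear}
The reward is $r_*(x,a)=\langle\btheta_*,\bphi(x,a)\rangle$, where $\btheta_*\in\Theta$ is unknown and the known features satisfy $\|\bphi(x,a)\|_2\le1$.
\end{assumption}

We write $\bphi_t(a)=\bphi(x_t,a)$ and let $a_t(\btheta)$ maximize $\langle\btheta,\bphi_t(a)\rangle$ over $\cA_t$. As usual, maxima are assumed to be attained, with ties broken by a fixed measurable rule.\footnote{All maxima in round $t$ are over $\cA_t$, as in the regret decomposition of \citet{li2024feel}. Some of their displays write $\cA$ for this set.}

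\noindent\textbf{Stochastic preference model.}
Given the past and the two arms, $y_t$ has the Bradley--Terry--Luce law $P_s$ with $s=\langle\btheta_*,\bphi_t(a_t^1)-\bphi_t(a_t^2)\rangle$, where
\[
P_s(y)=e^{-\sigma(ys)}=\frac{e^{ys/2}}{2\cosh(s/2)},\qquad \sigma(s)=\log(1+e^{-s}).
\]

\noindent\textbf{Learning objective.}
With $a_t^*=a_t(\btheta_*)$, performance is measured by
\[
\regret(T)=\frac12\sum_{j=1}^2\sum_{t=1}^T\big[r_*(x_t,a_t^*)-r_*(x_t,a_t^j)\big].
\]

\section{Algorithm Description}

FGTS.CDB (Algorithm~\ref{alg:fgts}) keeps one posterior for each arm $j\in\{1,2\}$. Posterior $j$ is updated with the loss
\[
L_t^j(\btheta)=\eta\,\sigma\big(y_t\langle\btheta,\bphi_t(a_t^1)-\bphi_t(a_t^2)\rangle\big)-\mu\max_{a\in\cA_t}\langle\btheta,\bphi_t(a)-\bphi_t(a_t^{3-j})\rangle .
\]
The first term is a tempered negative log-likelihood. The second is the Feel-Good term, which favors parameters under which the opposing arm could have been beaten by a wide margin.

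\begin{algorithm}[ht]
\caption{FGTS.CDB \citep{li2024feel}}\label{alg:fgts}
\begin{algorithmic}[1]
\STATE Input: $\eta,\mu>0$ and a prior $p_0$. Set $p_0^1=p_0^2=p_0$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and $\cA_t$. Draw $\btheta_t^1\sim p_{t-1}^1$ and $\btheta_t^2\sim p_{t-1}^2$ independently.
\STATE Play $a_t^1=a_t(\btheta_t^1)$ and $a_t^2=a_t(\btheta_t^2)$, and observe $y_t$.
\STATE Set $p_t^j(\btheta)\propto p_{t-1}^j(\btheta)\exp(-L_t^j(\btheta))$ for $j=1,2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

We use the same condition on the prior as \citet{li2024feel}.

\begin{assumption}\label{ass:prior}
The prior $p_0$ is a probability density on $\Theta$, and $\log p_0$ is $L$-Lipschitz on $\Theta$.
\end{assumption}

Throughout, let
\[
\Lambda=\max\big\{L+2(\eta+\mu)T,\ d/(2B)\big\}.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:linear} and~\ref{ass:prior} hold. Run Algorithm~\ref{alg:fgts} with $\eta=1/4$ and $\mu=1/(10e^B\sqrt T)$. Then
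\[
\EE[\regret(T)]\le10e^Bd\sqrt T\bigg[\frac65-\frac{\log p_0(\btheta_*)}{d}+\log\frac{\Lambda}{\sqrt d}\bigg]=\tilde\cO(d\sqrt T).
\]
\end{theorem}

\begin{remark}
The explicit bound in \citet[Appendix~A.1]{li2024feel} is this expression with $2$ in place of $6/5$ and $L+2(\eta+\mu)T$ in place of $\Lambda$. The latter two quantities agree whenever $T\ge d/B$. For smaller $T$, every algorithm has regret at most $2BT<2d$. Some adjustment in that range is necessary: for the uniform prior and fixed $d$ and $T$, the expression without the maximum tends to $-\infty$ as $B\to0$.
\end{remark}

\section{Overview of Proof}\label{sec:overview}

This section sets the notation and states the two lemmas. The theorem is derived from them in Appendix~\ref{app:main}, and they are proved in Appendices~\ref{app:lemmas} and~\ref{app:aux}. We allow any $\eta\in(0,1/2]$ and $\mu>0$, and put
\[
c=\frac{\eta}{16\cosh^2B},\qquad C=\frac{e^{2\mu B}}{4c}.
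\]
We bound the regret of the first arm and write $p_t=p_t^1$. The argument for the second arm is the same, with the labels exchanged and $y_t$ replaced by $-y_t$.

\subsection{Comparison with Hedge}

Let $\EE_t$ denote expectation given the first $t-1$ rounds, $x_t$, $\cA_t$ and the opposing arm $a_t^2$. Since the two draws are independent, $\btheta_t^1$ still has law $p_{t-1}$ under this conditioning. The conditioning also determines the following objects:
\begin{align*}
\zb_t(\btheta)&=\bphi_t(a_t(\btheta))-\bphi_t(a_t^2),&
R_t(\btheta)&=\langle\btheta_*,\zb_t(\btheta_*)-\zb_t(\btheta)\rangle,\\
\bSigma_t&=\EE_{\btheta\sim p_{t-1}}\big[\zb_t(\btheta)\zb_t(\btheta)^\top\big],&
h_t(\btheta)&=\zb_t(\btheta)^\top\bSigma_t^\dagger\zb_t(\btheta).
\end{align*}
Here $R_t(\btheta)\in[0,2B]$ is the true regret of the arm that $\btheta$ recommends, and $h_t(\btheta)$ is the leverage score of the resulting duel. Its average is
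\begin{equation}\label{eq:trace}
\EE_{\btheta\sim p_{t-1}}h_t(\btheta)=\tr(\bSigma_t^\dagger\bSigma_t)\le d.
\end{equation}

Up to normalization, the algorithm multiplies $p_{t-1}(\btheta)$ by
\[
w_t(\btheta)=\exp\big(L_t^1(\btheta_*)-L_t^1(\btheta)\big).
\]
Hedge with learning rate $\mu$ and access to the true regret would multiply it by $e^{-\mu R_t(\btheta)}$.

\begin{lemma}\label{lem:hedge}
Under Assumption~\ref{ass:linear}, for $p_{t-1}$-almost every $\btheta$,
\[
\EE_t[w_t(\btheta)]\le e^{-\mu R_t(\btheta)}+C\mu^2h_t(\btheta).
\]
\end{lemma}

The reason is that the Feel-Good part of $w_t(\btheta)$ equals $e^{-\mu R_t(\btheta)}e^{\mu b}$, where $b$ is the amount by which $\btheta$ overestimates the margin of its own arm. The likelihood part has mean at most $e^{-\mu b}$ plus a leverage term, so $b$ drops out of the product.

\subsection{Posterior Density at the True Parameter}

By Lemma~\ref{lem:hedge} and \eqref{eq:trace}, each unit of regret raises $\log p_t(\btheta_*)$ by at least $\mu$ in expectation, up to a loss of order $\mu^2d$ per round. The second lemma limits how far it can rise.

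\begin{lemma}\label{lem:density}
Under Assumptions~\ref{ass:linear} and~\ref{ass:prior}, $p_T(\btheta_*)\le(e\Lambda/\sqrt d)^d$ on every trajectory.
\end{lemma}

\section{Conclusion}

The regret bound of FGTS.CDB follows from the analysis of Hedge once the two updates are compared at a fixed parameter. We have treated the linear upper bound of \citet{li2024feel}; their lower bound and their nonlinear extension are separate results. The factor $e^B$ remains, and it would be interesting to know whether another tuning of the same algorithm avoids it.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $p_t\propto w_tp_{t-1}$ and $w_t(\btheta_*)=1$, we have $p_{t-1}(\btheta_*)/p_t(\btheta_*)=\EE_{\btheta\sim p_{t-1}}w_t(\btheta)$. Hence
\begin{align*}
\EE_t\log\frac{p_{t-1}(\btheta_*)}{p_t(\btheta_*)}
&\le\EE_{\btheta\sim p_{t-1}}\EE_t[w_t(\btheta)]-1\\
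&\le\EE_{\btheta\sim p_{t-1}}\big[e^{-\mu R_t(\btheta)}-1\big]+C\mu^2d\\
&\le-\mu\,\EE_t[R_t(\btheta_t^1)]+\mu^2(2B^2+Cd).
\end{align*}
The first step uses $\log x\le x-1$ and Tonelli's theorem, the second uses Lemma~\ref{lem:hedge} and \eqref{eq:trace}, and the third uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $R_t\le2B$. Summing over $t$ and applying Lemma~\ref{lem:density} gives
\begin{equation}\label{eq:general}
\EE\sum_{t=1}^TR_t(\btheta_t^1)\le\frac1\mu\bigg[d+d\log\frac{\Lambda}{\sqrt d}-\log p_0(\btheta_*)\bigg]+\mu T(2B^2+Cd).
\end{equation}
The same bound holds for the second arm, and therefore for $\EE[\regret(T)]$.

For the stated hyperparameters, $2\mu B\le1/(5e)$, so $C=16e^{2\mu B}\cosh^2B\le18e^{2B}$. The last term of \eqref{eq:general} is then at most $20e^{2B}d\mu T=2e^Bd\sqrt T$, which proves the explicit bound. Finally, $1=\int_\Theta p_0\le e^{2LB}p_0(\btheta_*)(2B)^d$, so $-\log p_0(\btheta_*)\le2LB+d\log(2B)$ and the bound is $\tilde\cO(d\sqrt T)$.
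\end{proof}

\section{Proof of Lemmas in Section~\ref{sec:overview}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:hedge}}

\begin{proof}
Each $\vb\in\ker\bSigma_t$ satisfies $\EE_{\btheta\sim p_{t-1}}\langle\vb,\zb_t(\btheta)\rangle^2=0$, so $\zb_t(\btheta)$ lies in the range of $\bSigma_t$ for almost every $\btheta$. Fix such a $\btheta$, and let $\ub=\btheta-\btheta_*$ and $b=\langle\ub,\zb_t(\btheta)\rangle$. Then
\begin{equation}\label{eq:square}
0\le c\Big\|\ub-\frac{\mu}{2c}\bSigma_t^\dagger\zb_t(\btheta)\Big\|_{\bSigma_t}^2=c\|\ub\|_{\bSigma_t}^2-\mu b+\frac{\mu^2h_t(\btheta)}{4c}.
\end{equation}
Let $\zb=\zb_t(\btheta_t^1)$ be the feature difference actually played. By the definition of the loss,
\[
w_t(\btheta)=e^{\mu\FG}\bigg(\frac{P_{\langle\btheta,\zb\rangle}(y_t)}{P_{\langle\btheta_*,\zb\rangle}(y_t)}\bigg)^{\eta},
\]
where
\begin{equation}\label{eq:identity}
\FG=\langle\btheta,\zb_t(\btheta)\rangle-\langle\btheta_*,\zb_t(\btheta_*)\rangle=b-R_t(\btheta).
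\end{equation}
The number $\FG$ is constant under $\EE_t$, and $\FG\le2B$ because $\langle\btheta_*,\zb_t(\btheta_*)\rangle\ge0$. Therefore
\begin{align*}
\EE_t[w_t(\btheta)]&\le e^{\mu\FG}\big(1-c\|\ub\|_{\bSigma_t}^2\big)\\
&\le e^{\mu\FG}\Big(1-\mu b+\frac{\mu^2h_t(\btheta)}{4c}\Big)\\
&\le e^{-\mu R_t(\btheta)}+C\mu^2h_t(\btheta).
\end{align*}
The first step averages over $y_t$ with Lemma~\ref{lem:logistic} and then over $\zb$ with $\EE_t\langle\ub,\zb\rangle^2=\|\ub\|_{\bSigma_t}^2$. The second is \eqref{eq:square}. The third uses $1-\mu b\le e^{-\mu b}$, \eqref{eq:identity} and $\FG\le2B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:density}}

\begin{proof}
Since $|\sigma'|\le1$ and feature differences have norm at most $2$, each $L_t^1$ is $2(\eta+\mu)$-Lipschitz. Thus $\log p_T$ is $\Lambda$-Lipschitz. Let $\rho=d/(2\Lambda)\le B$. The set $K=(1-\rho/B)\btheta_*+(\rho/B)\Theta$ is a ball of radius $\rho$ with $\btheta_*\in K\subseteq\Theta$. It contains a cube of side $2\rho/\sqrt d=\sqrt d/\Lambda$, so
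\[
1\ge\int_Kp_T\ge p_T(\btheta_*)e^{-2\rho\Lambda}\vol(K)\ge p_T(\btheta_*)e^{-d}\big(\sqrt d/\Lambda\big)^d.\qedhere
\]
\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

\begin{lemma}\label{lem:logistic}
For $s,s'\in[-2B,2B]$ and $\eta\in(0,1/2]$,
\[
\EE_{y\sim P_s}\big[(P_{s'}(y)/P_s(y))^\eta\big]\le1-c(s-s')^2.
\]
\end{lemma}

\begin{proof}
Let $A=\EE_{y\sim P_s}\sqrt{P_{s'}(y)/P_s(y)}=\sum_y\sqrt{P_s(y)P_{s'}(y)}$. The identity $\cosh(\alpha+\beta)\cosh(\alpha-\beta)=\cosh^2\alpha+\sinh^2\beta$ and the bound $|\sinh\beta|\ge|\beta|$ give
\[
A^2=\frac{\cosh^2\frac{s+s'}4}{\cosh\frac s2\cosh\frac{s'}2}
=1-\frac{\sinh^2\frac{s-s'}4}{\cosh\frac s2\cosh\frac{s'}2}
\le1-\frac{(s-s')^2}{16\cosh^2B}.
\]
Since $2\eta\le1$, Jensen's inequality bounds the expectation in the lemma by $(A^2)^\eta\le1-\eta(1-A^2)$.
\end{proof}

\end{document}
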